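# A Closed-Form Order Spectrum for Functional Observers with Arbitrarily Assignable Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a functionally observable linear time-invariant system, this paper determines every order of a reduced functional observer whose poles can be assigned arbitrarily once the augmented functional is fixed. With $r$ independent functionals, an order $q$ is feasible if and only if
$$\nu\le q\le r+\sigma(q-\nu+\tau).$$
Here $\nu$ is the previously known minimum order, and the integer $\tau$ and the step function $\sigma$ are given by ranks formed from the system matrices. The formula replaces real quantifier elimination over matrix charts. For rational data it yields the whole order spectrum in deterministic polynomial time. The spectrum consists of at most $\min\{p,\log_2(n_0-p-\nu+2)\}$ intervals, where $p$ is the number of outputs and $n_0$ is the observability rank, and both bounds are attained. The feasible realizations are also classified by a list of Kronecker indices. Explicit inequalities decide which lists occur, and each class is parameterized without equality constraints and has an explicit dimension.

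## I. Introduction

A functional observer reconstructs selected linear combinations of the state, often with far fewer integrators than a state observer [1]. For the system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx,$$
with $n$ states, $p$ outputs and $r$ functionals, Darouach [2] gave an algebraic and a spectral condition for an observer of order $r$. When these fail, $L$ is enlarged to an augmented functional that satisfies them. Such an augmentation with arbitrarily assignable poles exists exactly under functional observability [3]. The set of its possible orders is the order spectrum $\Sigma_{FO}(L)$.

Fernando [4] found the least order $q_0$ allowed by the algebraic condition. In [5] he characterized $\Sigma_{FO}(L)$ order by order. An order is feasible when a system of rank conditions has a real solution on some rank stratum of some chart of a Grassmannian, which quantifier elimination can decide in principle.

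The revised version [6] of that paper is the closest earlier work. It gives an example with spectrum $\{1,3\}$, computes the minimum order by a descending rank recursion, and constructs an augmentation of that order [6, Remark 4 and Theorems 10–11]. For the rest of the spectrum it retains the search over charts [6, Theorem 9 and Algorithm 1].

The question considered here is whether that search can be removed at every order. It can. Under functional observability,
$$\Sigma_{FO}(L)=\{q\in\mathbb Z:\ \nu\le q\le r+\sigma(q-\nu+\tau)\},$$
with $\nu$, $\tau$ and $\sigma$ defined in Section II-C. The value $\nu$ of the minimum is due to [6].

The contributions, all for arbitrary pole assignability, are the following. First, Theorem 4 proves the formula above. Second, Theorem 3 classifies the feasible realizations at every order and counts their free parameters. Third, Theorem 5 locates all gaps in the spectrum and bounds their number sharply. Finally, for rational data, Theorem 6 computes the spectrum in polynomial time and gives a randomized polynomial-time construction at any feasible order.

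The method has classical roots. Functional observer design is dual to a cover problem [7], [8], and free pole assignment corresponds to observability subspaces [9] or, dually, controllability subspaces. Warren and Eckberg [10] determined the possible dimensions of controllability subspaces by polynomial methods. Their indices and parameterization are studied in [11]–[13]. Here the subspace must also contain a prescribed one. We show that this requirement and the classical independence requirement are open conditions on the same vector space, so they can be decided separately.

## II. Notation and Problem Formulation

### A. Notation

Subspaces of $\mathbb R^{1\times n}$ consist of rows and are complexified when a complex $\lambda$ is involved. Put $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$, $\Phi_\lambda=\lambda I-A$ and $\Phi_\infty=I$. We write $x_+=\max\{x,0\}$, and $[a,b]$ denotes an interval of integers. A polynomial with a negative degree bound is zero. A subset of a vector space is Zariski open if its complement is the common zero set of some polynomials. Finitely many nonempty Zariski-open sets have a nonempty intersection.

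A *type* is a possibly empty list $\mathbf f=(f_1\ge f_2\ge\cdots)$ of positive integers. We put
$$N_k(\mathbf f)=\#\{i:f_i\ge k\},\qquad |\mathbf f|=\sum_i f_i=\sum_{k\ge1}N_k(\mathbf f).$$

### B. Problem Formulation

Let $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$ and $L\in\mathbb R^{r\times n}$, where $p,r\ge1$ and $\binom CL$ has rank $p+r$. Put
$$\mathcal C=\operatorname{row}C,\qquad \mathcal O=\sum_{j\ge0}\mathcal CA^j,\qquad n_0=\dim\mathcal O.$$
**Throughout, $(A,C,L)$ is functionally observable**, that is, $\operatorname{row}L\subseteq\mathcal O$.

A reduced order-$q$ realization is a matrix $\mathcal L\in\mathbb R^{q\times n}$ for which $\mathcal W=\operatorname{row}\binom C{\mathcal L}$ has dimension $p+q$ and contains $\operatorname{row}L$. An order-$q$ observer for $\mathcal Lx$ with freely assignable poles exists if and only if [2], [3], [5]
$$\operatorname{rank}\begin{pmatrix}\mathcal LA\\ \mathcal L\\ CA\\ C\end{pmatrix}=\operatorname{rank}\begin{pmatrix}\mathcal L\\ CA\\ C\end{pmatrix}\tag{A}$$
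and
$$\operatorname{rank}\begin{pmatrix}\mathcal L\Phi_\lambda\\ CA\\ C\end{pmatrix}=\operatorname{rank}\begin{pmatrix}\mathcal L\\ CA\\ C\end{pmatrix}\quad\text{for all }\lambda\in\mathbb C.\tag{S}$$
Both conditions depend only on $\mathcal W$. When they hold, we call $\mathcal W$ a *feasible space of order $q$*. The aim is to describe all feasible spaces and the set $\Sigma_{FO}(L)$ of their orders.

### C. Rank Data

For $k\ge1$, let
$$\mathcal H_k=\sum_{j=0}^{k-1}\operatorname{row}\begin{pmatrix}CA^j\\ LA^j\end{pmatrix},\qquad \mathcal D_k=\sum_{j=0}^{k}\mathcal CA^j,\qquad h_k=\dim\mathcal H_k.$$
Define
$$\sigma(t)=h_{t+1}-h_1-t\,(h_{t+2}-h_{t+1}),\qquad t=0,1,\ldots,\tag{1}$$
$$\delta_k(\lambda)=h_{k+1}-\dim(\mathcal H_k\Phi_\lambda+\mathcal D_k),\qquad\lambda\in\widehat{\mathbb C}.\tag{2}$$
Let $\delta_k^-$ and $\delta_k^+$ be the minimum and maximum of $\delta_k$ on $\widehat{\mathbb C}$, and put
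$$\mu_k=\begin{cases}\delta_k^++1,&\delta_k^+=\delta_k^->0,\\ \delta_k^+,&\text{otherwise,}\end{cases}\tag{3}$$
$$\nu=r+\sum_{k\ge1}\mu_k,\qquad \tau=\#\{k:\mu_k>0\}.\tag{4}$$
Lemma 2 shows that the sequence $\mu_k$ is nonincreasing and vanishes for $k\ge n$. The pencils in (2) and the correction by one in (3) appear in [6, Section VII]. The $\mu_k$ are the successive increments of the row counts in the recursion given there.

## III. Chain Characterization of Conditions (A) and (S)

### A. A Single Surjectivity Condition

For a subspace $\mathcal W\supseteq\mathcal H_1$, put
$$\mathcal E(\mathcal W)=\{w\in\mathcal W:wA\in\mathcal W\}.$$

**Lemma 1 (Joint form of the two conditions).** *The space $\mathcal W$ is feasible if and only if*
$$\mathcal E(\mathcal W)\Phi_\lambda+\mathcal C=\mathcal W\qquad\text{for all }\lambda\in\widehat{\mathbb C}.\tag{5}$$
*In particular, $\mathcal O$ is feasible.*

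*Proof.* Condition (A) says that for each $w\in\mathcal W$ there is $c\in\mathcal C$ with $(w-c)A\in\mathcal W$. This is (5) at infinity.

Assume (A) and let $\lambda$ be finite. The row spaces in (S) are $\mathcal W\Phi_\lambda+\mathcal C\subseteq\mathcal W+\mathcal CA$, so (S) at $\lambda$ means that they coincide. If they do, each $x\in\mathcal W$ has the form $w\Phi_\lambda+c$ with $w\in\mathcal W$ and $c\in\mathcal C$. Then $wA=\lambda w+c-x\in\mathcal W$, which gives (5). Conversely, (5) shows that $\mathcal W\Phi_\lambda+\mathcal C$ contains $\mathcal W$, and this space always contains $\mathcal CA$.

Finally, $\mathcal E(\mathcal O)=\mathcal O$ and $cA^j-\lambda^jc\in\mathcal O\Phi_\lambda$ for $c\in\mathcal C$. Hence $\mathcal O$ satisfies (5). ∎

### B. Chains and Chain Bases

A *chain of length* $\ell\ge0$ is a real polynomial row $w(s)=\sum_{t=0}^{\ell}w_ts^{\ell-t}$ such that
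$$w(s)\Phi_s=b_w(s)C+a_w(s)L\tag{6}$$
for polynomial rows $b_w$ and $a_w$, which are then unique. The length is part of the data, and $w_0=0$ is allowed. We call the $w_t$ the *rows* of the chain. With $w_{-1}=w_{\ell+1}=0$, (6) is equivalent to
$$w_t\equiv w_{t-1}A\pmod{\mathcal H_1},\qquad t=0,\ldots,\ell+1.\tag{7}$$
Thus the chains of length $\ell$ form a vector space $\mathcal M_\ell$, and $w_t\in\mathcal H_{t+1}\subseteq\mathcal O$.

Put $w(\infty)=w_0$, and let $a_w(\infty)$ be the coefficient of $s^{\ell+1}$ in $a_w$. Then
$$w(\lambda)\Phi_\lambda\equiv a_w(\lambda)L\pmod{\mathcal C},\qquad\lambda\in\widehat{\mathbb C}.\tag{8}$$

Fix a basis of $\mathcal M_0$. A *family of type* $\mathbf f$ consists of this basis together with one chain $w^i$ of length $f_i$ for each $i$. Such families are the points $\theta$ of the vector space
$$\mathcal P_{\mathbf f}=\prod_i\mathcal M_{f_i}.$$
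Let $\mathcal W_\theta$ be the span of $\mathcal H_1$ and all rows of all chains in $\theta$. Let $T_\theta(\lambda)$ be the matrix with one row $a_w(\lambda)$ for each chain in $\theta$, including those of length zero.

**Definition 1.** A family $\theta$ is

- *covering* if $\operatorname{rank}T_\theta(\lambda)=r$ for every $\lambda\in\widehat{\mathbb C}$;
- *$k$-independent* if the rows $w^i_t$ with $k\le t\le f_i$ are linearly independent modulo $\mathcal H_k$;
- a *chain basis* of $\mathcal W_\theta$ if it is covering, $1$-independent and $2$-independent.

**Theorem 1 (Chain representation).**

*(i) If $\theta\in\mathcal P_{\mathbf f}$ is covering, then $\mathcal W_\theta$ is feasible. Its order is at most $r+|\mathbf f|$, with equality exactly when $\theta$ is $1$-independent.*

*(ii) Every feasible space $\mathcal W$ has a chain basis. The rows of any chain basis form a basis of $\mathcal E(\mathcal W)$.*

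*(iii) Let $w^i$, of lengths $\ell_i\ge0$, be all the members of a chain basis of $\mathcal W$. The chains of length $\ell$ with rows in $\mathcal W$ are exactly*
$$\sum_i c_i(s)w^i(s),\qquad \deg c_i\le\ell-\ell_i,\tag{9}$$
*and the polynomials $c_i$ are unique. All chain bases of $\mathcal W$ have the same type.*

*Proof.* (i) By (7), all rows of $\theta$ lie in $\mathcal E=\mathcal E(\mathcal W_\theta)$. By (8) and the covering property, $\mathcal E\Phi_\lambda+\mathcal C$ contains $\mathcal H_1$. At infinity it also contains every row $w_t$. For finite $\lambda$ the same follows by induction on $t$, since $w_0\in\mathcal H_1$ and
$$w_t\Phi_\lambda\equiv\lambda w_t-w_{t+1}\pmod{\mathcal H_1}.$$
Hence (5) holds. The $|\mathbf f|$ rows with $t\ge1$ span $\mathcal W_\theta/\mathcal H_1$, which proves the assertion about the order.

(ii) We first show:

(∗) *The rows of a $1$-independent family $\theta$ are linearly independent. They span $\mathcal E(\mathcal W_\theta)$ if and only if $\theta$ is $2$-independent.*

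Put $\mathcal U=\mathcal E(\mathcal W_\theta)\cap\mathcal H_1$. The rows with $t\ge1$ form a basis of a complement of $\mathcal U$ in $\mathcal E(\mathcal W_\theta)$. Since $\mathcal H_2=\mathcal H_1+\mathcal H_1A$, the map
$$\mathcal U\longrightarrow(\mathcal W_\theta\cap\mathcal H_2)/\mathcal H_1,\qquad u\longmapsto uA+\mathcal H_1,$$
is onto. Its kernel is $\mathcal M_0$, and for chains of positive length it sends the $w_0^i$ to the independent classes of the $w_1^i$. The rows with $t=0$ are therefore independent. They span $\mathcal U$ exactly when the $w_1^i$ span $(\mathcal W_\theta\cap\mathcal H_2)/\mathcal H_1$. As the rows with $t\ge1$ form a basis of $\mathcal W_\theta/\mathcal H_1$, this happens exactly when no nontrivial combination of the rows with $t\ge2$ lies in $\mathcal H_2$. This proves (∗).

Now let $\mathcal W$ be feasible. Define $E,F:\mathcal E(\mathcal W)\to\mathcal W/\mathcal H_1$ by $E(e)=e+\mathcal H_1$ and $F(e)=eA+\mathcal H_1$. By (5), $E$ and every $\lambda E-F$ are onto. The Kronecker form of such a pencil contains only singular blocks with domain dimension $\ell_i+1$ and codomain dimension $\ell_i$ [14, Ch. XII]. That is, $\mathcal E(\mathcal W)$ has a real basis $w^i_t$, $0\le t\le\ell_i$, with
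$$E(w_0^i)=0,\qquad E(w_t^i)=F(w_{t-1}^i)\quad(1\le t\le\ell_i),\qquad F(w_{\ell_i}^i)=0,$$
and the $E(w_t^i)$ with $t\ge1$ form a basis of $\mathcal W/\mathcal H_1$.

These relations are (7). The chains of length zero span $\ker E\cap\ker F=\mathcal M_0$, so we may replace them by the fixed basis. We obtain a $1$-independent family with $\mathcal W_\theta=\mathcal W$, which is $2$-independent by (∗).

To see that it is covering, fix $\lambda\in\widehat{\mathbb C}$. The kernel of $e\mapsto e\Phi_\lambda+\mathcal H_1$ on $\mathcal E(\mathcal W)$ has dimension equal to the number of chains. It is therefore spanned by the independent rows $w^i(\lambda)$. By (5), each $x\in\operatorname{row}L$ is congruent to some $e\Phi_\lambda$ modulo $\mathcal C$, and this $e$ lies in that kernel. By (8), the rows $a_{w^i}(\lambda)$ span $\mathbb C^{1\times r}$.

(iii) Every expression (9) is a chain with rows in $\mathcal W$. Conversely, the rows of such a chain $w$ lie in $\mathcal E(\mathcal W)$ by (7). Hence $w(s)=\sum_{i,t}x_t^i(s)w_t^i$ for unique polynomials $x_t^i$ of degree at most $\ell$. Modulo $\mathcal H_1$,
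$$0\equiv w(s)\Phi_s\equiv\sum_i\sum_{t=1}^{\ell_i}\bigl(sx_t^i-x_{t-1}^i\bigr)w_t^i.$$
Thus $x_t^i=s^{\ell_i-t}c_i$ with $c_i=x^i_{\ell_i}$, which gives (9). The space of these chains has dimension $\sum_i(\ell-\ell_i+1)_+$. As a function of $\ell$, this depends only on $\mathcal W$, and its second differences determine the lengths. ∎

We call the common type in (iii) the *type of $\mathcal W$*. If the columns of $K_L$ form a basis of $\ker\binom CL$, it is the list of positive left Kronecker indices of the pencil $\binom C{\mathcal L}\Phi_sK_L$.

### C. Interpretation of the Rank Data

Fix a chain basis $(v^j)$ of $\mathcal O$, with lengths $\beta_j\ge0$. Let $P_k(\lambda)$ be the matrix with rows $a_{v^j}(\lambda)$ for those $j$ with $\beta_j<k$. In particular, $P_1$ is a submatrix of every $T_\theta$.

**Lemma 2 (Rank data in terms of chains).**

*(i) There are $p+r$ chains $v^j$, and their rows $v_t^j$ with $t<k$ form a basis of $\mathcal H_k$. Moreover,*
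$$\sigma(t)=\sum_{\beta_j\le t}\beta_j,\qquad\sum_j\beta_j=n_0-p-r.\tag{10}$$

*(ii) For $\lambda\in\widehat{\mathbb C}$, the complex span of $\{a_w(\lambda):w\in\mathcal M_{k-1}\}$ is $\operatorname{row}P_k(\lambda)$, and $\operatorname{rank}P_k(\lambda)=r-\delta_k(\lambda)$.*

*(iii) We have $\delta_k(\lambda)=\delta_k^-$ outside a finite set. The sequence $\mu_k$ is nonincreasing and vanishes for $k\ge n$.*

*Proof.* (i) The rows $v_t^j$ form a basis of $\mathcal E(\mathcal O)=\mathcal O$, and those with $t\ge1$ form a basis modulo $\mathcal H_1$. Hence the $v_0^j$ form a basis of $\mathcal H_1$. The description of $\mathcal H_k$ follows by induction from (7) and $\mathcal H_{k+1}=\mathcal H_1+\mathcal H_kA$. Consequently,
$$h_{t+1}-h_1=\sum_j\min\{\beta_j,t\},\qquad h_{t+2}-h_{t+1}=\#\{j:\beta_j>t\},$$
which gives (10).

(ii) The first statement follows from (9) with $\mathcal W=\mathcal O$. For the second, consider pairs of complex polynomial rows $b=\sum b_ts^t$ and $a=\sum a_ts^t$ of degree at most $k$. The map
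$$(b,a)\longmapsto\sum_{t=0}^k(b_tC+a_tL)A^t$$
is onto $\mathcal H_{k+1}$. Its value is the remainder of $bC+aL$ on right division by $\Phi_s$. Its kernel therefore consists of the pairs $(b_w,a_w)$ with $w$ in the complexification of $\mathcal M_{k-1}$.

The subspace $a(\lambda)=0$, read as $a_k=0$ at infinity, is mapped onto $\mathcal H_k\Phi_\lambda+\mathcal D_k$. Hence
$$\mathcal H_{k+1}/(\mathcal H_k\Phi_\lambda+\mathcal D_k)\cong\mathbb C^{1\times r}/\operatorname{row}P_k(\lambda).$$

(iii) A minor of $P_k$ that is nonzero at some point of $\widehat{\mathbb C}$ is a nonzero polynomial. This proves the first statement. By (ii), $\delta_k(\lambda)$ is nonincreasing in $k$. It vanishes for $k\ge n$, because the family $(v^j)$ is covering and all $\beta_j<n$. By (3), $\mu_k$ is the least integer satisfying
$$\mu_k\ge\delta_k^+,\qquad\text{and}\qquad\mu_k\ge\delta_k^-+1\ \text{ if }\delta_k^->0.\tag{11}$$
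The remaining statements follow. ∎

By (i), the numbers $\beta_j+1$ are the observability indices of $\bigl(A,\binom CL\bigr)$.

## IV. Existence of Covering and Independent Families

### A. Covering Families

For $\theta\in\mathcal P_{\mathbf f}$, let $a_i(s)$ be the rows of $T_\theta(s)$. Let $e_i$ be one plus the length of the corresponding chain, and put $D=\sum_ie_i$. Consider the linear map
$$\Lambda_\theta:(x_i)\longmapsto\sum_ix_i(s)a_i(s),\qquad\deg x_i\le D-e_i,\tag{12}$$
into the polynomial rows of width $r$ and degree at most $D$. Its matrix is affine in $\theta$.

**Lemma 3 (Resultant test).** *The family $\theta$ is covering if and only if $\Lambda_\theta$ is onto. Hence the covering families form a Zariski-open subset of $\mathcal P_{\mathbf f}$.*

*Proof.* If $\Lambda_\theta$ is onto, evaluation at finite $\lambda$ and extraction of the coefficient of $s^D$ show that $T_\theta$ has rank $r$ on $\widehat{\mathbb C}$.

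Conversely, let $\theta$ be covering. Then $T_\theta(s)$ has a polynomial left inverse, so every row $y$ of degree at most $D$ equals $\sum x_ia_i$ for some polynomials $x_i$. Choose a set $J$ of $r$ rows whose submatrix $T_J$ is nonsingular at infinity. Its determinant has degree $\sum_{i\in J}e_i$.

Since $(\det T_J)a_i=a_i\operatorname{adj}(T_J)T_J$, we may reduce each $x_i$ with $i\notin J$ modulo $\det T_J$. This gives $\deg x_i<D-e_i$ for $i\notin J$. Then $\sum_{i\in J}x_ia_i$ has degree at most $D$, and nonsingularity of $T_J(\infty)$ forces $\deg x_i\le D-e_i$ for $i\in J$. ∎

**Theorem 2 (Covering criterion).** *A covering family of type $\mathbf f$ exists if and only if*
$$N_k(\mathbf f)\ge\mu_k\qquad\text{for all }k\ge1.\tag{C}$$

*Proof.* Let $\theta$ be covering. By Lemma 2(ii), the rows of $T_\theta(\lambda)$ that come from chains shorter than $k$ lie in $\operatorname{row}P_k(\lambda)$. Hence $N_k(\mathbf f)\ge\delta_k^+$. By (11), it remains to exclude $N_k(\mathbf f)=\delta_k^-=d>0$.

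In that case let the $r\times d$ polynomial matrix $Y(s)$ be a minimal basis of the right kernel of $P_k(s)$, with column degrees $\rho_1,\ldots,\rho_d$. By [15], $Y(\lambda)$ has rank $d$ at every finite point, as does the matrix $Y(\infty)$ of leading column coefficients. Thus $T_\theta(\lambda)Y(\lambda)$ has rank $d$ on $\widehat{\mathbb C}$.

By (9), the rows of this product that come from chains shorter than $k$ vanish. The other $d$ rows therefore form a square matrix $Q(\lambda)$ that is nonsingular on $\widehat{\mathbb C}$. But $\det Q(\infty)$ is the coefficient in $\det Q(s)$ of the power of $s$ with exponent
$$\sum_{f_i\ge k}(f_i+1)+\sum_l\rho_l>0.$$
So $\det Q(s)$ is a nonconstant polynomial without a complex root, a contradiction.

For sufficiency we use the standard general-position count for sections over the projective line. Complexify $\mathcal P_{\mathbf f}$ and identify $\widehat{\mathbb C}$ with $\mathbb P^1$. For a chain of length $\ell$, regard $a_w$ as a row of binary forms of degree $\ell+1$. For $1\le k<n$, put
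$$X_k=\{(\lambda,[\xi])\in\mathbb P^1\times\mathbb P^{r-1}:P_k(\lambda)\xi=0,\ P_{k+1}(\lambda)\xi\ne0\}.$$
If $T_\theta(\lambda)\xi=0$ with $\xi\ne0$, then $P_1(\lambda)\xi=0$, whereas $P_n(\lambda)\xi\ne0$. Hence $(\lambda,[\xi])$ lies in some $X_k$.

Over the finitely many points with $\delta_k(\lambda)>\delta_k^-$, the set $X_k$ has dimension at most $\delta_k^+-1$. Over the other points it is empty if $\delta_k^-=0$, and otherwise has dimension at most $1+(\delta_k^--1)$. By (11),
$$\dim X_k\le\mu_k-1.$$

Fix a point of $X_k$. For each $i$ with $f_i\ge k$, the linear form $w\mapsto a_w(\lambda)\xi$ is nonzero on $\mathcal M_{f_i}$ by Lemma 2(ii). These forms act on different factors of $\mathcal P_{\mathbf f}$. The equation $T_\theta(\lambda)\xi=0$ thus imposes at least $N_k(\mathbf f)\ge\mu_k$ independent linear conditions on $\theta$.

It follows that the solutions $(\theta,\lambda,[\xi])$ over $X_k$ form a quasi-projective set of dimension at most $\dim\mathcal P_{\mathbf f}-1$. The projections of these finitely many sets to $\mathcal P_{\mathbf f}$ lie in the zero set of a nonzero polynomial. That polynomial cannot vanish at every real point, so a real covering family exists. ∎

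### B. Independent Families

The inequalities in the next lemma are those of Heymann's feedback simulation theorem [11], with shifted indices. We include a direct proof in the form needed here.

**Lemma 4 (Independence criterion).** *Let $k\ge1$. The $k$-independent families form a Zariski-open subset of $\mathcal P_{\mathbf f}$. It is nonempty if and only if*
$$\sum_{k\le f_i\le t}(f_i-k+1)\le\sum_{k\le\beta_j\le t}(\beta_j-k+1)\qquad\text{for all }t.\tag{I$_k$}$$

*Proof.* Express the rows $w_t^i$ with $t\ge k$ in the basis $\{v_u^j:u\ge k\}$ of $\mathcal O/\mathcal H_k$. The resulting matrix $M(\theta)$ is linear in $\theta$, and $k$-independence means that it has full row rank. This proves openness. By (9), chains of length at most $t$ involve only the $v^j$ with $\beta_j\le t$. This proves necessity.

For sufficiency, chains shorter than $k$ play no role. Arrange the other $w^i$, and likewise the other $v^j$, by nondecreasing length. Number the rows and the columns of $M$ consecutively from one. Then $w^i$ occupies an interval $I_i$ of $f_i-k+1$ row numbers, and $v^j$ occupies an interval $J_j$ of $\beta_j-k+1$ column numbers.

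By (I$_k$) with $t=f_i$, the intervals $J_j$ with $|J_j|\le|I_i|$ cover $I_i$. Hence
$$I_i\cap J_j\ne\varnothing\quad\Longrightarrow\quad|J_j|\le|I_i|.$$
In particular, each $J_j$ meets at most two row intervals, and these are consecutive.

For $0\le e\le f_i-\beta_j$, adding $s^{f_i-\beta_j-e}v^j(s)$ to $w^i(s)$ adds $v_u^j$ to $w_{u+e}^i$. We can therefore insert an identity block in the columns $J_j$ and any $|J_j|$ consecutive rows of $I_i$. Starting from zero, insert one block for each intersecting pair, using

- the rows $J_j$ if $J_j\subseteq I_i$;
- the last $|J_j|$ rows of $I_i$ if $J_j$ ends after $I_i$;
- the first $|J_j|$ rows of $I_i$ if $J_j$ begins before $I_i$.

Match each row in $I_i\cap J_j$ to the column of $J_j$ in which it has a one. Suppose $J_j$ meets $I_i$ in $x$ numbers and $I_{i+1}$ in $y$ numbers. The corresponding rows are matched to the last $x$ and the first $y$ columns of $J_j$, and $x+y=|J_j|$. Thus all rows are matched to distinct columns.

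The bipartite graph of nonzero entries has no cycle. Indeed, each column has at most two ones, and two ones lie in consecutive row intervals. At most one $J_j$ meets both $I_{i-1}$ and $I_i$, so a row of $I_i$ has at most one column leading to $I_{i-1}$. A cycle would need two such columns at a row in the last interval that it visits.

A forest has at most one perfect matching. The square submatrix on the matched columns therefore has determinant $\pm1$. ∎

## V. Complete Fixed- and All-Order Characterization

### A. Classification at a Prescribed Order

The criteria of Section IV concern Zariski-open subsets of one vector space. If each can be met, they can be met simultaneously.

**Theorem 3 (Classification of feasible spaces).** *Assume that $(A,C,L)$ is functionally observable. A feasible space of type $\mathbf f$ exists if and only if $\mathbf f$ satisfies* (C), (I$_1$) *and* (I$_2$).

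*In that case the chain bases form a nonempty Zariski-open set $\mathcal P_{\mathbf f}^\circ\subseteq\mathcal P_{\mathbf f}$. The feasible spaces of type $\mathbf f$ are exactly the spaces $\mathcal W_\theta$ with $\theta\in\mathcal P_{\mathbf f}^\circ$. They have order $r+|\mathbf f|$ and form a semialgebraic subset of the Grassmannian of dimension*
$$\sum_i\Bigl(\ \sum_{j:\beta_j>0}(f_i-\beta_j+1)_+-\sum_l(f_i-f_l+1)_+\Bigr).\tag{13}$$

*Proof.* The set of chain bases is the intersection of three Zariski-open sets, by Lemmas 3 and 4. It is nonempty exactly when each of them is. By Theorem 2 and Lemma 4, this means (C), (I$_1$) and (I$_2$). Theorem 1 identifies its image under $\theta\mapsto\mathcal W_\theta$ and gives the order.

For $\mathcal W$ in this image, let $\mathcal P_{\mathbf f}(\mathcal W)$ be the vector space of families whose rows lie in $\mathcal W$. A $1$-independent member generates $\mathcal W$, by comparison of dimensions. The fiber over $\mathcal W$ is thus the nonempty open subset $\mathcal P_{\mathbf f}^\circ\cap\mathcal P_{\mathbf f}(\mathcal W)$ of $\mathcal P_{\mathbf f}(\mathcal W)$.

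By (9), $\dim\mathcal P_{\mathbf f}-\dim\mathcal P_{\mathbf f}(\mathcal W)$ equals (13), since the contributions of the chains of length zero cancel. For a semialgebraic map with fibers of constant dimension, the image has the dimension of the domain minus that of a fiber [16]. ∎

Taking all admissible types with $|\mathbf f|=q-r$ gives every feasible space of order $q$. The parameter $\theta$ is subject to no equations.

### B. The Order Spectrum

To decide existence at order $q$, it is enough to examine one type. Let $\mathbf f^*$ be the type with $N_k(\mathbf f^*)=\mu_k$ for all $k$, which exists by Lemma 2(iii). If $\tau>0$, its largest part is $\tau$. For $q\ge\nu$, let $\mathbf f^{(q)}$ be obtained by increasing one largest part by $q-\nu$. If $\tau=0$, take $\mathbf f^{(q)}=(q-\nu)$, read as the empty list when $q=\nu$. In all cases $|\mathbf f^{(q)}|=q-r$.

**Theorem 4 (Closed-form order spectrum).** *Assume that $(A,C,L)$ is functionally observable. Then $\nu\in\Sigma_{FO}(L)$ and*
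$$\boxed{\ \Sigma_{FO}(L)=\{q\in\mathbb Z:\ \nu\le q\le r+\sigma(q-\nu+\tau)\}.\ }\tag{14}$$
*For each $q$ in this set, the covering and $1$-independent families of type $\mathbf f^{(q)}$ form a nonempty Zariski-open set. Each of them generates a feasible space of order $q$.*

*Proof.* Let a feasible space have order $q$ and type $\mathbf f$. Let $f_1$ be its largest part, or zero if $\mathbf f$ is empty. Condition (C) gives $f_1\ge\tau$. Since $N_k(\mathbf f)\ge1$ for $\tau<k\le f_1$,
$$q-r=\sum_kN_k(\mathbf f)\ge(\nu-r)+(f_1-\tau).$$
Hence $q\ge\nu$ and $f_1\le q-\nu+\tau$. Condition (I$_1$) at $t=f_1$, together with (10), now gives
$$q-r\le\sigma(f_1)\le\sigma(q-\nu+\tau).$$
This proves one inclusion.

By Theorem 2, there is a covering family of type $\mathbf f^*$. It generates a feasible space of order at most $\nu$, and therefore of order exactly $\nu$ by the bound just proved. By Theorem 1(i) the family is $1$-independent. Thus $\mathbf f^*$ satisfies (I$_1$).

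Let $q$ belong to the right side of (14), and put $t^*=q-\nu+\tau$. Increasing a part preserves (C), so $\mathbf f^{(q)}$ satisfies (C). For $t<t^*$, the left side of (I$_1$) is no larger for $\mathbf f^{(q)}$ than for $\mathbf f^*$. For $t\ge t^*$, it equals
$$q-r\le\sigma(t^*)\le\sigma(t).$$
So $\mathbf f^{(q)}$ also satisfies (I$_1$). The covering families and the $1$-independent families of this type are then two nonempty Zariski-open sets. By Theorem 1(i), every point of their intersection generates a feasible space of order $q$. ∎

*Remark 1.* If $L$ itself satisfies (A) and (S), then $\nu=r$ and $\tau=0$. Formula (14) becomes $0\le q-r\le\sigma(q-r)$, which is the Warren–Eckberg criterion [10] for the indices $\beta_j$. In general, the requirement to contain $L$ enters only through the two integers $\nu$ and $\tau$.

### C. Location and Number of the Gaps

Put $t_0=\tau$, and let $t_1<\cdots<t_m$ be the distinct values of the $\beta_j$ that exceed $\tau$.

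**Theorem 5 (Gap structure).** *Assume that $(A,C,L)$ is functionally observable. Then*
$$\Sigma_{FO}(L)=\bigcup_{l=0}^m\,[\,\nu+t_l-\tau,\ r+\sigma(t_l)\,].\tag{15}$$
*The spectrum is an interval if and only if $\nu+t_l-\tau\le r+\sigma(t_{l-1})+1$ for $l=1,\ldots,m$. The number of its maximal intervals is at most*
$$\min\{p,\ \log_2(n_0-p-\nu+2)\}.\tag{16}$$
*For every $p\ge1$, there is an observable system with $r=1$ for which this number equals both terms in (16).*

*Proof.* By (10), $\sigma$ is nondecreasing and its jumps above $\tau$ occur at $t_1,\ldots,t_m$. Thus (14) is equivalent to (15).

After translation by $\tau-\nu$, the intervals become $[t_l,u_l]$, where $u_l=r+\sigma(t_l)-\nu+\tau$. We have $u_0\ge\tau$ because $\nu$ is feasible, and $u_l\ge u_{l-1}+t_l$ by (10). The intervals are therefore nonempty, and both endpoints increase with $l$. A gap precedes the $l$th interval exactly when $t_l\ge u_{l-1}+2$. This is the stated criterion.

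At each gap, $u_l+2\ge2(u_{l-1}+2)$. If there are $g$ gaps, then
$$n_0-p-\nu+\tau+2=u_m+2\ge2^g(\tau+2).$$
Hence $n_0-p-\nu+2\ge2^{g+1}$, which is the logarithmic bound.

Since $\mu_{\tau+1}=0$, the matrix $P_{\tau+1}$ has rank $r$ on $\widehat{\mathbb C}$. If it had only $r$ rows, its determinant would have positive degree and no root. So at least $r+1$ of the $p+r$ lengths $\beta_j$ are at most $\tau$. This gives $g\le m\le p-1$.

For sharpness, take $p$ decoupled strings of integrators with $2^{l-1}+1$ states, $l=1,\ldots,p$. Let $C_l$ measure the output of the $l$th string, and put $L=C_1A$. The lengths $\beta_j$ are $0,0,2,4,\ldots,2^{p-1}$. The chains $C_1$ and $L$ of length zero give $P_1(s)=\binom{-1}{s}$, which has rank one on $\widehat{\mathbb C}$. Thus $\nu=1$ and $\tau=0$, and (15) gives
$$\Sigma_{FO}(L)=[1,2^p-1]\setminus\{2,4,\ldots,2^{p-1}\}.$$
This set has $p$ maximal intervals, and $n_0-p-\nu+2=2^p$. ∎

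For $p=2$ this system is the example of [6, Remark 4].

### D. Procedure and Complexity

**Algorithm 1 (Spectrum and realization).**

1. Compute $\sigma$, $\mu_k$, $\nu$ and $\tau$ from (1)–(4), and list the set (14).
2. For a chosen order $q$ in this set, form $\mathbf f^{(q)}$. Solve the linear equations (7) for bases of $\mathcal M_0$ and $\mathcal P_{\mathbf f^{(q)}}$.
3. Draw the coordinates of $\theta$ independently and uniformly from $[1,2(r+1)(n+1)]$.
4. If $\theta$ is $1$-independent and $\Lambda_\theta$ is onto, return the matrix $\mathcal L$ formed by $L$ and the rows $w_t^i$ with $t\ge1$. Otherwise return to step 3.

The observer gains then follow from the procedure of [2], applied to $\mathcal L$.

**Theorem 6 (Complexity).** *Let $(A,C,L)$ be rational and functionally observable. Step 1 can be carried out deterministically in time polynomial in the input bit length. For every $q\in\Sigma_{FO}(L)$, one pass through steps 2–4 takes polynomial time and succeeds with probability at least $1/2$. Every returned matrix is a reduced order-$q$ realization satisfying* (A) *and* (S).

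*Proof.* Only $O(n)$ powers of $A$ are needed, and their entries have polynomial bit length. Gaussian elimination gives $h_k$ and $\delta_k(\infty)$.

At finite points, (2) involves the rank of a rational pencil of polynomial size. Its largest rank is the number of its nonzero invariant factors. Its smallest rank is the number of its nonzero constant invariant factors, because a root of the first nonconstant factor is a root of all later ones. The Smith form over $\mathbb Q[s]$ is computable in deterministic polynomial time [17]. This proves the first assertion.

Steps 2–4 consist of rational linear algebra of polynomial size. A returned matrix is correct by Lemma 3 and Theorem 1(i).

By Theorem 4, some $\theta$ passes step 4. The rows of this family are independent by (∗), so $D\le n$ in (12). Choose a minor of $\Lambda_\theta$ of order $r(D+1)$ and a minor of order $q-r$ of the matrix $M(\theta)$ of Lemma 4 with $k=1$, both nonzero at this point. Their product is a nonzero polynomial in $\theta$ of degree less than $(r+1)(n+1)$, and every point at which it is nonzero passes step 4.

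A nonzero polynomial of degree $d$ vanishes with probability at most $d/K$ when its variables are drawn independently and uniformly from a set of $K$ numbers [18]. The probability bound follows. ∎

## VI. Illustrative Example

Consider two strings of four integrators. Let $\xi_1,\ldots,\xi_4,\zeta_1,\ldots,\zeta_4$ be the coordinate rows, with
$$\xi_iA=\xi_{i+1},\quad\zeta_iA=\zeta_{i+1}\quad(i\le3),\qquad\xi_4A=\zeta_4A=0.$$
Take $C=\binom{\xi_1}{\zeta_1}$ and $L=\xi_3$, so that $n=n_0=8$, $p=2$ and $r=1$. The least order allowed by (A) alone is $q_0=2$, attained by $\binom{\xi_3}{\xi_4}$.

### A. The Spectrum

Listing each chain by its rows, a chain basis of $\mathcal O$ is
$$v^1=(\xi_1,\xi_2),\qquad v^2=(\xi_3,\xi_4),\qquad v^3=(\zeta_1,\zeta_2,\zeta_3,\zeta_4).$$
The lengths are $1,1,3$, and $a_{v^1}=-1$, $a_{v^2}=s^2$, $a_{v^3}=0$.

The matrix $P_1$ is empty, so $\delta_1\equiv1$ and $\mu_1=2$. The matrix $P_2=\binom{-1}{s^2}$ has rank one on $\widehat{\mathbb C}$, so $\mu_2=0$. Thus $\nu=3$ and $\tau=1$. Also $\sigma(1)=\sigma(2)=2$, and $\sigma(t)=5$ for $t\ge3$. Theorem 4 gives
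$$\Sigma_{FO}(L)=\{q:3\le q\le1+\sigma(q-2)\}=\{3,5,6\}.$$
By Theorem 3, the types at these orders are $(1,1)$, $(3,1)$ and $(3,1,1)$. The corresponding sets of feasible spaces have dimensions $0$, $4$ and $0$.

### B. A Realization of Order Five

Choose $w^1(s)=v^3(s)+v^1(s)$ and $w^2(s)=v^2(s)$. This family is covering and $1$-independent. Modulo $\mathcal C$, it gives the realization with rows
$$\xi_3,\quad\xi_4,\quad\zeta_2,\quad\zeta_3,\quad\zeta_4+\xi_2.$$
Together with $C$ and $CA$ these span all rows, so (A) holds. Modulo the rows of $C$ and $CA$, the rows of $\mathcal L\Phi_\lambda$ are
$$\lambda\xi_3-\xi_4,\quad\lambda\xi_4,\quad-\zeta_3,\quad\lambda\zeta_3-\zeta_4,\quad\lambda\zeta_4-\xi_3.$$
They span $\zeta_3,\zeta_4,\xi_3,\xi_4$ for every $\lambda$, which confirms (S).

### C. Interpretation

Chains of length one involve only $v^1$ and $v^2$. The only feasible space of order three is therefore $\mathcal W_3=\operatorname{span}\{\xi_1,\ldots,\xi_4,\zeta_1\}$.

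Now apply Theorem 4 with $L$ replaced by the three rows $\xi_2,\xi_3,\xi_4$. Then $r=\nu=3$, $\tau=0$, and the lengths are $0,0,0,0,3$. The spectrum is $\{3,6\}$, so no feasible space of order five contains $\mathcal W_3$. In the terminology of [5], order five is reached only by replacement, and never by augmenting a minimum-order realization.

## VII. Discussion and Conclusion

### A. Discussion

In nullspace coordinates, condition (A) imposes polynomial equations, and feasible points can lie on thin rank strata. In chain coordinates those equations become the linear relations (7). Only open conditions remain, and each is decided by counting. This is why neither a search over strata nor real quantifier elimination is needed.

The results concern condition (S) on the whole complex plane, with $\mathcal L$ fixed before the poles are chosen. If only stability is required, or if $\mathcal L$ may depend on the poles, further orders can become available. Formula (14) does not describe those two problems.

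### B. Conclusion

For a functionally observable triple, the orders of reduced functional observers with arbitrarily assignable poles are exactly the integers satisfying $\nu\le q\le r+\sigma(q-\nu+\tau)$. They form at most $\min\{p,\log_2(n_0-p-\nu+2)\}$ intervals and are computable in polynomial time for rational data. At each order, the inequalities (C), (I$_1$) and (I$_2$) list all types of feasible realization, and the chain parameters generate all feasible spaces of each type.
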